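# The Memory Cost of Sequential Change Point Detection in High-dimensional Vector Auto-regressive Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how quickly a monitor holding $m\ge p$ bits can detect a change in the transition matrices of a $p$-dimensional vector auto-regression. The change affects $s$ entries and has Frobenius norm at least $\kappa\in(0,1]$. For $s\le p^{1/3}$ and for $p^{2/3}\le s\le p$, we prove that the minimax delay is, up to logarithmic factors,
$$\frac{s}{\kappa^2}+\min\Big\{\frac{s^2}{\kappa^4},\ \frac{p^2}{m\kappa^2},\ \frac{ps^2}{m\kappa^4}+\frac{p^2s^2}{m^2\kappa^6}\Big\}.$$
For a jump of constant size and $s\le p^{1/3}$, this is $s+ps^2/m$. Linear memory therefore squares the delay, and the unconstrained delay requires as much memory as the raw data window. With linear memory and a constant jump, the delay is $\min(s^2,p)$ for every $s$. The residual statistic of Tian and Safikhani is then optimal precisely when $s$ is at least of order $\sqrt p$. The lower bounds allow unlimited computing time and use no complexity conjecture.

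*Key words and phrases:* detection delay; hub; memory constraint; minimax rate; structural break.

## 1. INTRODUCTION

An online monitor must decide what to remember. Tian and Safikhani (2024) ask that a monitor for a vector auto-regressive (VAR) process rarely raise false alarms, react quickly, and use few resources. Their statistic sums squared prediction errors, so it needs only $O(p)$ numbers besides the fitted model. Over a window of length $\omega$, a jump of size $\kappa$ shifts it by order $\sqrt{\omega/p}\,\kappa^2$. The resulting delay is of order $p/\kappa^4$, however sparse the change. Tracking all products of residuals and lagged observations reduces the delay to about $s/\kappa^2$, but takes $p^2$ counters. We ask whether one procedure can have both advantages.

Safikhani and Shojaie (2022), Wang et al. (2019) and Enikeeva, Klopp and Rousselot (2023) study changes in high-dimensional VAR models when the whole sample is available. Xin, Chiu and Sundaram (2023) give finite-sample online guarantees for linear systems. For mean changes, Chen, Wang and Samworth (2022) require storage that does not grow with time. These works do not bound the delay from below in terms of storage.

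The closest lower bounds concern independent data. Extending Shamir (2014) and Braverman et al. (2016), Dagan and Shamir (2018) show that detecting one Gaussian correlation $\rho$ requires the product of memory and sample size to be about $p^2/\rho^2$. They need $\rho$ below roughly $p^{-3}$, and they observe that storing raw data defeats the bound for large $\rho$. Garg et al. (2026) treat an $s$-sparse principal component of constant strength. Their bound on the product is of order $p^{0.99}/s$, which imposes nothing once $m\ge p$. A general framework for single-pass testing appears in the preprint arXiv:2612.42591. Our problem has many changed entries, a signal that can be of constant size, and more memory than one observation occupies. To our knowledge, its trade-off has not been determined before.

We give a monitor and two lower bounds that together match it. The first bound concerns scattered changes. The second, which is our main contribution, concerns a *hub*: one series that starts to drive $s$ others. For constant jumps and $s\le p^{1/3}$, changes without hubs cost $s+(ps/m)^2$, whereas hubs cost $s+ps^2/m$. The shape of the change thus affects the minimax delay, although without a memory limit it does not.

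The first bound truncates likelihood ratios, in the spirit of Raz (2017), along the dyadic intervals of the Rademacher–Menshov inequality. For hubs, the difficulty is that every driven series leaks information about the driver. We control this leakage with a transportation inequality applied to conditional copies of the driver.

Section 2 formulates the problem, Section 3 gives the algorithm, Section 4 states the results, and Section 5 discusses their limits. The appendices contain all proofs.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_0$ counts nonzero entries. For a random variable, $\|\xi\|_q=(E|\xi|^q)^{1/q}$. Mutual information $I$ and divergence $\mathrm{KL}$ are in nats, and $\operatorname{avg}$ is a uniform average. Positive constants $c,C,C_0,\dots$ depend only on $h$ and $K$ below, and $p$ exceeds such a constant. We put $\Lambda=\log(pN/\alpha)$ and write $u\approx v$ if $u/v$ and $v/u$ are at most $C\Lambda^C$.

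## 2. MODEL FORMULATION

For a fixed lag $h$, let
$$X_t=\sum_{l=1}^hA_lX_{t-l}+\varepsilon_t\quad(t\le t^*),\qquad X_t=\sum_{l=1}^hA_l^*X_{t-l}+\varepsilon_t\quad(t>t^*).$$
The process is stationary up to time $t^*$. Write $\Delta=[A_1^*-A_1,\dots,A_h^*-A_h]$ and $W_t=(X_{t-1}',\dots,X_{t-h}')'$. The baseline $A_1,\dots,A_h$ is known, which only strengthens the lower bounds. Remark 1 treats an estimated baseline.

An *$m$-bit monitor* reads the coordinates of $X_{1-h},X_{2-h},\dots$ in order, and between readings it keeps a state in $\{0,1\}^m$. Its updates are arbitrary measurable maps, with free access to the baseline, a clock and a random string. After any complete vector it may enter an absorbing alarm state, at a time denoted by $\hat t$. A procedure that handles whole vectors at $O(\Lambda)$-bit precision fits this description with $O(p\Lambda)$ additional bits.

Fix a horizon $N$ and a level $\alpha\le1/4$. A monitor has *delay* $D\in\{1,\dots,N\}$ for a class of changes if both of the following hold:

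- $P(\hat t\le N)\le\alpha$ when there is no change.
- $P(\hat t\le t^*+D)\ge1-\alpha$ for every change in the class and every $0\le t^*\le N-D$.

## 3. DETECTION ALGORITHM

### 3.1 Step I: Residuals

Keep the last $h$ observations and compute $U_t=X_t-\sum_lA_lX_{t-l}$. All numbers are stored with $O(\Lambda)$ bits.

### 3.2 Step II: Test Statistics

Run the following tests in parallel. Each cuts time into blocks of its own length $B$ and starts afresh on every block. An alarm is raised when a computed block average exceeds $2C_0\sqrt{\Lambda/B}$ in absolute value. The constant $C_0$ is large, and $C_1$ is large relative to $C_0$.

**(a) Energies.** With $B=\lceil C_1\Lambda s^2/\kappa^4\rceil$, average $U_{t,i}^2-1$ for every $i$.

**(b) Counters.** For each power of two $n\le s$, take $B=B_n:=\lceil C_1\Lambda^2n/\kappa^2\rceil$. In each block, draw $m$ independent uniform pairs $(i,j)$ and average $U_{t,i}W_{t,j}$ for those pairs.

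**(c) Buffers.** For each power of two $n\le\min(s,m\kappa^2)$, take $B=B_n$ and $\pi=\min\{1,m\kappa^2/(np)\}$. In each block, choose uniformly random sets of $\lceil\pi p\rceil$ coordinates of $U_t$ and $\lceil\pi hp\rceil$ coordinates of $W_t$, and store their values. At the end of the block, average $U_{t,i}W_{t,j}$ for each stored pair in turn.

For comparison, the *total energy test* averages $(\|U_t\|^2-p)/\sqrt p$ with $B=\lceil C_1\Lambda p/\kappa^4\rceil$ and the same threshold. This is the statistic of Tian and Safikhani on disjoint windows.

## 4. THEORETICAL PROPERTIES

**Assumption 1.** $\|\Delta\|_0\le s$ and $\|\Delta\|_F\ge\kappa$, where $0<\kappa\le1$.

**Assumption 2.** The variables $\varepsilon_{t,i}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$, where $K\ge2$.

**Assumption 3.** The polynomials $\mathcal A(z)=I-\sum_lA_lz^l$ and $\mathcal A^*(z)=I-\sum_lA_l^*z^l$, and their inverses, have norm at most $K$ on $|z|\le1$.

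Assumption 3 is a uniform form of stability with a spectral density bounded above and below. Let $D^*(m)$ be the least delay that $m$-bit monitors can guarantee, for every baseline, under Assumptions 1–3. Throughout, $p\le m\le p^2$. Define
$$\Psi=\frac{s}{\kappa^2}+\min\Big\{\frac{s^2}{\kappa^4},\frac{p^2}{m\kappa^2},\frac{ps^2}{m\kappa^4}+\frac{p^2s^2}{m^2\kappa^6}\Big\},$$
$$\Psi_0=\frac{s}{\kappa^2}+\min\Big\{\frac{s^2}{\kappa^4},\frac{p^2}{m\kappa^2},\frac{p^2s^2}{m^2\kappa^6}\Big\},\qquad \Psi_1=\min\Big\{\frac{p^2}{m\kappa^2},\frac{ps^2}{m\kappa^4}\Big\}.$$
An upper bound on the delay is asserted whenever it does not exceed $N$.

**Theorem 1.** *Tests (a)–(c) use at most $Cm\Lambda^4$ bits and have delay at most $C\Lambda^3\Psi$. If every row and column of $\Delta$ has at most $\sqrt s$ nonzero entries, then $\Psi$ can be replaced by $\Psi_0$. The total energy test uses at most $Cp\Lambda$ bits and has delay at most $C\Lambda p/\kappa^4$.*

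In the next two theorems the baseline is zero, the errors are Gaussian, and the monitor may know that any change occurs at $t^*=0$.

**Theorem 2 (scattered changes).** *Let $s\le p$. Suppose that an $m$-bit monitor has delay $D$ for the changes with at most one nonzero entry in each row and column. Then $D\ge c\Lambda^{-20}\Psi_0$.*

**Theorem 3 (hubs).** *Let $s\le p^{1/3}$ and $m\kappa^2\ge p$. Suppose that the monitor of Theorem 2 also has delay $D$ for the changes confined to one column. Then $D\ge c\Lambda^{-31}\Psi_1$.*

**Corollary 1.** *Let $m\ge Cp\Lambda^4$ and $s\le p$. Then $D^*(m)\approx\Psi$ if $s\le p^{1/3}$, or $s\ge p^{2/3}$, or $m\kappa^2\le p$. For changes with at most $\sqrt s$ nonzero entries per row and column, the minimax delay is $\approx\Psi_0$ for every $s\le p$.*

**Corollary 2.** *Let $\kappa$ be constant and $m\ge Cp\Lambda^4$. If $s\le p^{1/3}$, then*
$$D^*(m)\approx s+\frac{ps^2}{m}.$$
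*If $m\approx p$, then $D^*(m)\approx\min(s^2,p)$ for every $s$. This rate is attained by test (a) when $s\le\sqrt p$, and by the total energy test when $s\ge\sqrt p$.*

In the first case a delay of order $s$ needs about $ps$ bits, the size of $s$ raw observations. No summary of the window can be substantially smaller. In the second case no use of cross-products improves on squared residuals by more than logarithmic factors.

## 5. CONCLUDING REMARKS

Short delay and small memory conflict in high-dimensional VAR monitoring, and the results above quantify the conflict. Three limitations remain. The logarithmic powers are not optimized, and we do not treat $\kappa\to\infty$. Also, when hubs are allowed, $p^{1/3}<s<p^{2/3}$ and $m\kappa^2>p$, our upper and lower bounds do not always match. We expect $\Psi$ to be the correct rate there, but have not proved it.

## A. DEFINITIONS

**Definition 1.** A quantity is *negligible* if it is $O(e^{-b\Lambda})$ for every fixed $b$, uniformly in the parameters. Polynomial factors in $p$ and $N$ preserve this property. If $\|\xi\|_q\le y/3$, where $y\le1$ and $q/\Lambda\to\infty$, then $P(|\xi|>y)$ and $E[\xi^2\mathbf 1\{|\xi|>y\}]$ are negligible.

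**Definition 2.** A *paired stream* consists of independent pairs $(x_t,y_t)\in\mathbb R^d\times\mathbb R^d$, where $p/5\le d\le p$. Under the null law $Q$ all coordinates are independent standard normal. *Planting the edge* $(i,j)$ with strength $\delta\le1$ adds $\delta x_{t,j}$ to $y_{t,i}$ for all $t$. If row $i$ has no other edge, this multiplies the density by $\prod_t\phi(x_{t,j},y_{t,i})$, where
$$\phi(x,y)=e^{\delta xy-\delta^2x^2/2}=:1+\delta xy+\rho(x,y).$$
We have $|e^v-1-v|\le v^2e^{|v|}$ and $|\log\phi|\le\delta(x^2+y^2)$. Hence, for independent standard normal arguments,
$$E\rho=0,\qquad\|\rho\|_q\le C\delta^2q^2\quad(2\le q\le c/\delta).\tag{A.1}$$
A *stream algorithm* is a deterministic recursion $M_t=f_t(M_{t-1},x_t,y_t)\in\{0,1\}^m$ with $M_0$ fixed.

We use the following published inequalities.

**(F1)** (Rudelson and Vershynin, 2013.) Under Assumption 2, $P(|\varepsilon'H\varepsilon-E\varepsilon'H\varepsilon|>C\|H\|_F\sqrt y+C\|H\|y)\le2e^{-y}$.

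**(F2)** (Burkholder, 1988.) For martingale differences and $q\ge2$, $\|\sum_u\xi_u\|_q\le q(\sum_u\|\xi_u\|_q^2)^{1/2}$.

**(F3)** (Freedman, 1975, after truncating the increments.) Consider a martingale started at zero. The probability that it reaches absolute value $y$, while its increments are at most $b$ in absolute value and its predictable quadratic variation is at most $v$, is at most $2\exp\{-y^2/(2v+2by)\}$.

**(F4)** (Talagrand, 1996.) A vector $Z$ with law $\nu$ can be coupled with a standard normal $Z^0$ so that $E\|Z-Z^0\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$. In particular, $\|EZ\|^2$ satisfies the same bound.

**(F5)** (Davidson and Szarek, 2001.) A standard normal $r\times B$ matrix has norm greater than $\sqrt r+\sqrt B+y$ with probability at most $e^{-y^2/2}$.

## B. LEMMAS AND PROOFS

### B.1 One edge

**Lemma 1.** *For $u\le B$, let $g_u\in\mathbb R^d$, $d\le p$, be standard normal, adapted to a filtration and independent of its past. Let $w_{u-1}\in[0,2]^d$ be predictable. With probability at least $1-e^{-y}$, for all $v\in\mathbb R^d$,*
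$$\sum_{u\le B}\Big(\sum_iv_iw_{u-1,i}g_{u,i}\Big)^2\le C(B+\|v\|_0\Lambda+y)\|v\|^2.$$

*Proof.* For a fixed unit vector $v$, each inner sum is conditionally centered normal with variance at most 4. The left side $V$ therefore satisfies $Ee^{V/16}\le2^{B/2}$. For each $n$ there are at most $p^n$ supports of size $n$, and each has a $1/2$-net of at most $5^n$ unit vectors. Apply Markov's inequality and a union bound over $n$, the supports and the nets. Since $\sqrt V$ is a seminorm in $v$, passing from a net to the sphere costs a factor of 4. ∎

**Lemma 2.** *Under $Q$, let $w_{t,e}\in[0,2]$ be adapted weights indexed by edges $e=(i,j)$. For an interval $I$, put $G_e=\sum_{t\in I}w_{t-1,e}x_{t,j}y_{t,i}$. If $S$ takes at most $2^{m'}$ values, where $m'\ge1$, then for $\eta>0$,*
$$\sum_eE\big(\delta E[G_e\mid S]-\eta\big)_+\le C\Big(\frac{\delta^2m'|I|}{\eta}+\frac{\delta^4m'^2\Lambda^2}{\eta^3}\Big).$$

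*Proof.* Each value of $S$ determines the set $F$ of edges with a positive summand. The left side is thus at most $E\max_F(\delta\sum_{e\in F}G_e-\eta|F|)$, where $F$ ranges over at most $2^{m'}$ fixed sets.

Fix $F$ with $n=|F|\ge1$, and put $b=|I|+\sqrt n\Lambda$. Let $F'$ consist of the edges of $F$ in rows that contain at most $\sqrt n$ edges of $F$. The remaining edges occupy at most $\sqrt n$ rows, so each column contains at most $\sqrt n$ of them.

Given the past and $x_t$, the time-$t$ increment of $\sum_{F'}G_e$ is centered normal. Let $V$ be the sum of these conditional variances. Then $\exp(\lambda\sum_{F'}G_e-\lambda^2V/2)$ has mean one. For $y\ge1$, Lemma 1 applied to every row gives $V\le Cybn$, simultaneously for all $F$, with probability at least $1-e^{-y}$. Take $\lambda=\sqrt{m'/(nb)}$. A union bound then gives, with probability at least $1-2e^{-y}$,
$$\sum_{e\in F'}G_e\le\frac{\lambda V}{2}+\frac{m'+y}{\lambda}\le Cy\sqrt{m'nb}\quad\text{for all }F.$$
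The same holds for $F\setminus F'$, with the two halves of the stream exchanged.

Hence $\sum_FG_e\le Z\sqrt{m'nb}$ for all $F$, where $Z\ge0$ and $EZ^4\le C$. Finally, maximizing over $n$ gives
$$\delta Z\big(\sqrt{nm'|I|}+n^{3/4}\sqrt{m'\Lambda}\big)-\eta n\le C\Big(\frac{Z^2\delta^2m'|I|}{\eta}+\frac{Z^4\delta^4m'^2\Lambda^2}{\eta^3}\Big).\qquad∎$$

**Lemma 3.** *Let $T\le2N$ and $T\delta^4\le\Lambda^{-16}$, and put $B_0=\delta^{-2}\Lambda^{-12}$. Let $P_e$ be the law with the single edge $e$ planted. For any event $\mathcal E$ determined by $M_T$, up to a negligible term,*
$$Q(\mathcal E)-\operatorname{avg}_eP_e(\mathcal E)\le C\sqrt{\frac{T\delta^2}{p^2}+\frac{T\delta^4}{p}}+\mathbf 1\{T>B_0\}\,C\Lambda^{19}\frac{T\delta^2(m+m^2\delta^4)}{p^2}.$$

*Proof.* All expectations are under $Q$. Let $t^-$ be $t$ with its lowest nonzero binary digit removed. Put $S_0=M_0$ and $S_t=(S_{t^-},M_t)$. Then $S_t$ takes at most $2^{2m\Lambda}$ values. It is a function of $(S_{t-1},x_t,y_t)$, because $S_{t-1}$ contains $S_{t^-}$. Consequently, if $\xi$ depends only on the data up to time $u\le t$,
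$$E\big[E[\xi\mid S_u]\mid S_t\big]=E[\xi\mid S_t].\tag{B.1}$$

Fix $e=(i,j)$, and let $\phi_t=\phi(x_{t,j},y_{t,i})$ and $\eta=1/(2\Lambda)$. Starting from $w_0=1$, define
$$v_t=E[w_{t-1}\phi_t\mid S_t],\qquad w_t=\min(v_t,w_{t^-}+\eta),\qquad\nu_t=v_t-w_t\ge0.$$
Since $t$ has at most $2\Lambda$ binary digits, $0\le w_t\le2$. By induction, $w_t$ is at most the likelihood ratio of $S_t$ under $P_e$ against $Q$. Write $H_I=\sum_{u\in I}w_{u-1}(\phi_u-1)$. Telescoping with (B.1) gives
$$w_T=E\Big[1+H_{(0,T]}-\sum_{t\le T}\nu_t\ \Big|\ S_T\Big],\qquad \nu_t\le\big(E[H_{(t^-,t]}\mid S_t]-\eta\big)_+.$$
The first relation implies
$$Q(\mathcal E)-\operatorname{avg}_eP_e(\mathcal E)\le E\big|\operatorname{avg}_eH_{(0,T],e}\big|+\operatorname{avg}_e\sum_tE\nu_{t,e}.\tag{B.2}$$

Split $H_I=\delta G_I+R_I$, where $R_I$ collects the terms involving $\rho$. The products $x_{t,j}y_{t,i}$ are orthonormal. The remainders $\rho$ of two edges are independent unless the edges share a row or column. By martingale orthogonality and (A.1), the first term of (B.2) is at most $C(T\delta^2/p^2+T\delta^4/p)^{1/2}$.

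For the second term take $q=\Lambda^2$. By (F2) and (A.1),
$$\|R_I\|_q\le Cq^3\delta^2\sqrt T\le C\Lambda^{-2}.$$
If $|I|\le B_0$, then also $\|\delta G_I\|_q\le Cq^2\delta\sqrt{B_0}\le C\Lambda^{-2}$. Thus $E\nu_{t,e}$ is negligible when $t-t^-\le B_0$. For the other times, Lemma 2 with threshold $\eta/2$ gives, up to a negligible term,
$$\sum_eE\nu_{t,e}\le C\big\{\Lambda^2\delta^2m(t-t^-)+\Lambda^7\delta^4m^2\big\}.$$
There are at most $2T/B_0$ such times, and none if $T\le B_0$. Also $\sum_t(t-t^-)\le2T\Lambda$. Summing over $t$ completes the proof. ∎

### B.2 One hub

Put $k=m/p$ and $d=\lfloor p/2\rfloor$. Let $a$ be a positive integer, and set $\delta=\kappa/\sqrt a$ and $n_0=\delta^{-2}$. In this subsection we assume
$$k\kappa^2\ge1,\qquad n_0\ge\Lambda^7k,\qquad a^3\le8p\Lambda^{-6},\qquad an_0\le4p\Lambda^{-4}.\tag{B.3}$$
Cut time into $J=\lfloor n_0\Lambda^{-4}/k\rfloor$ blocks of length $B=\lfloor n_0\Lambda^{-4}\rfloor$. Fix $2a$ disjoint groups of $r=\lfloor d/(2a)\rfloor$ rows. Then
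$$\Lambda^2\le B\le r,\qquad ar\ge p/5,\qquad J\le a,\qquad B\delta^2\le\Lambda^{-4}.$$

A *configuration* $\theta=(j;i_1,\dots,i_g)$, with $0\le g\le a$, consists of a column and $g$ rows from distinct groups. Let $P_\theta$ be the law with the edges $(i_1,j),\dots,(i_g,j)$ planted. Rows in the unused groups are called *open*. There are at least $p/5$ of them.

Within one block, let $x\in\mathbb R^B$ hold the data of column $j$, let $Y_i\in\mathbb R^B$ hold those of row $i$, and let $Y_{\rm op}$ collect the open rows. Under $P_\theta$, the arrays $x$ and $Y_{\rm op}$ are independent standard normal. Adding an open row $i$ to $\theta$ multiplies the block density by
$$L_i=L(Y_i,x)=\exp\big(\delta\langle Y_i,x\rangle-\delta^2\|x\|^2/2\big).$$
Given $x$, the $L_i$ are independent with mean one, and $\log L_i\sim\mathcal N(-v/2,v)$ with $v=\delta^2\|x\|^2$. For $2\le q\le\Lambda^2$ this gives $\|\log L_i\|_{2q}\le C\sqrt q\Lambda^{-2}$ and $EL_i^{2q}=Ee^{q(2q-1)v}\le C$. Since $|L-1|\le(1+L)|\log L|$,
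$$\|L_i-1\|_q\le C\sqrt q\,\Lambda^{-2}\qquad(2\le q\le\Lambda^2).\tag{B.4}$$

For an $m$-bit function $M$ of one block, define under $P_\theta$
$$\psi(\theta)=I(x;M\mid Y_{\rm op}),\qquad\chi(\theta)=I(Y_{\rm op};M),\qquad\Phi(\theta)=1+\psi(\theta)+\frac{C_2}{p}\chi(\theta),$$
where $C_2$ is a large constant. Lemma 5 shows that $\Phi$ grows slowly as edges are added. Lemmas 6 and 7 show that a new edge is nearly invisible while $\Phi$ is small.

**Lemma 4.** *Let $x\in\mathbb R^B$ and $Y\in\mathbb R^{r\times B}$ be independent standard normal, and let $M$ be any finitely valued random variable. Up to a negligible term,*
$$\sum_{i\le r}E\big(E[L_i-1\mid M,x]\big)^2\le C\delta^2\big\{I(Y;M)+r\,I(x;M\mid Y)\big\}.$$

*Proof.* Put $u=I(Y;M)$ and $\psi=I(x;M\mid Y)=I(x;Y,M)$. Given $(Y,M)$, draw $B$ independent copies $x^1,\dots,x^B$ from the conditional law of $x$. Let $Z$ be the matrix with these columns. The expected divergence of the conditional law of $Z$ from the standard normal law is $B\psi$. Hence
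$$I(Z;Y,M)+\mathrm{KL}(P_Z\|\mathcal N(0,I))=B\psi,$$
and in particular $I(Y;M,Z)\le u+B\psi$.

Apply (F4) to $Y$ conditionally on $(M,Z)$, and to $Z$ unconditionally. This yields standard normal matrices $Y^0$ and $Z^0$, with $Y^0$ independent of $(M,Z)$, such that
$$E\|Y-Y^0\|_F^2\le2(u+B\psi),\qquad E\|Z-Z^0\|_F^2\le2B\psi.$$

Each $(Y,M,x^l)$ has the law of $(Y,M,x)$, and $E[L(Y_i^0,x^l)\mid M,x^l]=1$. By Jensen's inequality, the left side of the lemma is at most
$$\frac1BE\sum_{i,l}\big\{L(Y_i,x^l)-L(Y_i^0,x^l)\big\}^2.$$
By (B.4) and (F5), outside an event of negligible probability, all these values of $L$ are at most 2, $\|Y\|$ and $\|Y^0\|$ are at most $3\sqrt r$, and $\|Z^0\|\le3\sqrt B$. The exceptional event contributes a negligible amount, by Cauchy–Schwarz. Elsewhere the double sum is at most $4\delta^2\|(Y-Y^0)Z\|_F^2$, and
$$\|(Y-Y^0)Z\|_F\le3\sqrt B\,\|Y-Y^0\|_F+6\sqrt r\,\|Z-Z^0\|_F.$$
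Square, take expectations and use $B\le r$. ∎

**Lemma 5.** *Let $\theta$ have fewer than $a$ edges. Let $\mu$ be a probability vector on one unused group, with $\mu_i\le3/r$. Then*
$$\sum_i\mu_i\Phi(\theta,i)\le(1+C/a)\,\Phi(\theta).$$

*Proof.* Write $Y_{\rm op}=(Y,V)$, where $Y$ holds the chosen group. After $i$ is added, the open data are $V$, and the law of $(x,V)$ is unchanged. Unless marked otherwise, all quantities refer to $P=P_\theta$. Put $u=I(Y;M\mid V)$ and
$$\imath_1=\log\frac{P(M\mid x,V)}{P(M\mid V)},\qquad\imath_2=\log\frac{P(M\mid V)}{P(M)}.$$
Independence of $x$, $Y$ and $V$ gives $E\imath_1\le\psi(\theta)$. The chain rule gives $E\imath_2=\chi(\theta)-u$.

Let $d_i$ be the divergence of the law of $(M,x,V)$ under $P_{\theta,i}$ from its law under $P$. In a mutual information, replacing the law of $M$ in the denominator by another law cannot decrease the expectation. Therefore
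$$\psi(\theta,i)\le d_i+E[L_i\imath_1],\qquad\chi(\theta,i)\le d_i+E[L_i\imath_2].\tag{B.5}$$
Bound $d_i$ by the chi-square divergence and apply Lemma 4 conditionally on $V$. Since $\delta^2\le1/a$ and $ar\ge p/5$,
$$\sum_i\mu_id_i\le C\Big(\frac up+\frac{1+\psi(\theta)}a\Big).\tag{B.6}$$

Put $\bar L=\sum_i\mu_iL_i$. By (F2), (B.4) and (B.3), with $q=\Lambda^2$,
$$\|\bar L-1\|_q\le C\Lambda/\sqrt r\le C/(a\Lambda^2).$$
For $\imath=\imath_1$ or $\imath_2$ we have $Ee^{-\imath}\le1$, so $E|\imath|\le E\imath+2$. Also $E\imath^2\le Cm^2$, because $M$ has at most $2^m$ values. Splitting according to whether $|\bar L-1|\le1/a$ gives
$$E[\bar L\imath]\le(1+1/a)E\imath+3/a.$$
Insert this and (B.6) into the $\mu$-average of (B.5). For large $C_2$, the term $-C_2u/p$ coming from $E\imath_2$ absorbs the multiples of $u/p$ coming from (B.6). The remaining terms total at most $(1+C/a)\Phi(\theta)$. ∎

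**Lemma 6.** *Under $P_\theta$ there are numbers $e_i\ge0$, with $\sum_ie_i\le\Phi(\theta)$, such that every open row satisfies*
$$E\big(E[L_i-1\mid M]\big)^2\le C\Lambda\delta^2\Phi(\theta)+e_i.$$

*Proof.* Let $L_{u,i}$ be the product of the first $u$ factors of $L_i$, and put $w_{u,i}=\min(L_{u,i},2)$. By Jensen's inequality, $L_{u,i}$ also satisfies (B.4). Telescoping gives
$$L_i-1=\delta G_i+R_i,\qquad G_i=\sum_{u\le B}w_{u-1,i}Y_{i,u}x_u.$$
Here $ER_i^2\le CB\delta^4+\delta^2\sum_uE(L_{u-1,i}-2)_+^2\le C\delta^2$.

Put $\xi_u=E[x_u\mid M,Y_{\rm op},x_1,\dots,x_{u-1}]$ and $z_i=\sum_uw_{u-1,i}Y_{i,u}\xi_u$. Then $E[G_i\mid M]=E[z_i\mid M]$, so the left side of the lemma is at most $2\delta^2Ez_i^2+C\delta^2$. By (F4) and the chain rule, $E\|\xi\|^2\le2\psi(\theta)$.

By Lemma 1 with $y=B$, outside an event of negligible probability, any $B$ rows of the matrix $(w_{u-1,i}Y_{i,u})_{i,u}$ have squared operator norm at most $CB\Lambda$. The $B$ largest values of $z_i^2$ then sum to at most $CB\Lambda\|\xi\|^2$, and each remaining value is at most $C\Lambda\|\xi\|^2$.

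Let $e_i$ be $2\delta^2$ times the expectation of $z_i^2$ on the event that it is among the $B$ largest or that the exceptional event occurs. The exceptional event contributes a negligible amount, by Cauchy–Schwarz. Hence $\sum_ie_i\le CB\delta^2\Lambda\psi(\theta)+1\le\Phi(\theta)$. ∎

Now consider a stream algorithm, and let $\Pi=(M^{(1)},\dots,M^{(J)})$ list its states at the ends of the blocks. Given $M^{(b-1)}$, the state $M^{(b)}$ is an $m$-bit function of block $b$. Let $\Phi_b(\theta)$ be the value of $\Phi$ for this function, and define the *load*
$$\mathcal L(\Pi,\theta)=\sum_{b\le J}\Phi_b(\theta).$$
Call $(\Pi,\theta)$ *light* if $\mathcal L(\Pi,\theta)\le n_0\Lambda^{-3}$.

For an open row $i$, let $\ell_i=P_{\theta,i}(\Pi)/P_\theta(\Pi)$. Let $\tilde\ell_i$ be the point of $[1/2,3/2]$ nearest to $\ell_i$, and put $\bar\ell=\operatorname{avg}_i\tilde\ell_i$. Averages are over the open rows.

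**Lemma 7.** *If $\theta$ has fewer than $a$ edges, then*
$$E_\theta\Big[\mathbf 1\{\text{light}\}\operatorname{avg}_i\big(\tilde\ell_i/\bar\ell-\ell_i\big)_+\Big]\le\frac{C}{a\Lambda}.$$

*Proof.* Let $L_i^{(b)}$ be the value of $L_i$ in block $b$, and put $\lambda_{b,i}=E_\theta[L_i^{(b)}\mid M^{(b-1)},M^{(b)}]$. The products $\ell_{b,i}=\prod_{b'\le b}\lambda_{b',i}$ form a martingale with $\ell_{J,i}=\ell_i$. Let $\tau_i$ be its first exit time from $[1/2,3/2]$, and put $H_i=\ell_{J\wedge\tau_i,i}-1$.

Let $V_i=\sum_bE_\theta[(\lambda_{b,i}-1)^2\mid M^{(b-1)}]$. On the light event, Lemma 6 gives $V_i\le C\Lambda^{-2}+\sum_be_{b,i}$, where $\sum_{b,i}e_{b,i}\le n_0\Lambda^{-3}$. So all but at most $n_0/\Lambda$ rows have $V_i\le C\Lambda^{-2}$.

By (B.4) with $q=c\Lambda^{3/2}$, all increments of the stopped martingales are at most $\Lambda^{-5/4}$ in absolute value, outside an event of negligible probability. By (F3), the probability that $\tau_i\le J$ and $V_i\le C\Lambda^{-2}$ is then negligible. If $f$ denotes the fraction of open rows with $\tau_i\le J$, we obtain
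$$E_\theta[\mathbf 1\{\text{light}\}f]\le\frac{Cn_0}{\Lambda p}\le\frac{C}{a\Lambda}.$$

The variables $L_i^{(b)}-1$ are uncorrelated across $i$ and independent of the past. Martingale orthogonality, Jensen's inequality and (B.3) therefore give
$$E_\theta(\operatorname{avg}_iH_i)^2\le\frac{CJ}{p}\le\frac{Ca}{p}\le\frac{C}{a^2\Lambda^6}.$$

If $\tau_i>J$, then $\tilde\ell_i=\ell_i=1+H_i$. Moreover $|H_i|\le1$ for all $i$, outside an event of negligible probability, and then $|\bar\ell-1|\le|\operatorname{avg}_iH_i|+2f$. The average in the lemma is at most 1, and also at most $|\bar\ell-1|+f$. The result follows. ∎

## C. PROOF OF THEOREMS

### Proof of Theorem 1

By Cauchy's formula, all transition matrices have norm at most $K$. Let $X^0$ be the solution without a change, driven by the same errors, and let $W^0_t$ be its vector of lags. Then $X-X^0$ is the filter $(\mathcal A^*)^{-1}$ applied to $\mathbf 1\{t>t^*\}\Delta W_t^0$. So the linear maps from the error sequence to the sequences $U$ and $W$ have norm at most $C$.

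The block sums of $U_{t,i}^2$ and $U_{t,i}W_{t,j}$ are thus quadratic forms in the errors, with operator norm at most $C$ and Frobenius norm at most $C\sqrt B$. The same holds for $\|U_t\|^2/\sqrt p$. By (F1) and a union bound, with probability at least $1-\alpha/4$, all these block averages lie within $C_0\sqrt{\Lambda/B}$ of their means.

With probability at least $1-\alpha/4$, all observed coordinates are at most $C\sqrt\Lambda$ in absolute value. A precision of $O(\Lambda)$ bits then changes each statistic by less than $1/N$. Without a change every statistic has mean zero, which proves the false alarm bound. There are $O(\Lambda)$ tests in (a)–(c), each storing $O(m\Lambda^2)$ numbers, while the total energy test stores $O(p)$ numbers. This proves the memory bounds.

Given the earlier errors, $W_t$ is an affine function of $\varepsilon_{t-1},\dots,\varepsilon_{t-h}$ whose linear part has an inverse of norm at most $C$. Hence $\operatorname{Var}(W_t)\succeq cI$. After the change $U_t=\varepsilon_t+\Delta W_t$, so $EU_{t,i}^2-1\ge c\|\Delta_{i\cdot}\|^2$. These lower bounds sum to at least $c\kappa^2$, and the largest is at least $c\kappa^2/s$. The total energy test and test (a) therefore raise an alarm by the end of their first full post-change block. Their delays are at most $C\Lambda p/\kappa^4$ and $C\Lambda s^2/\kappa^4$.

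For (b) and (c), let $\Gamma\succeq cI$ be the stationary post-change covariance of $W_t$. Since $\mathcal A^*$ is Lipschitz on $|z|\le2$, its inverse stays bounded on $|z|\le1+c$, so the coefficients of the inverse decay geometrically. It follows that $\|\operatorname{Var}(W_t)-\Gamma\|\le Ce^{-c(t-t^*)}$. On any post-change block, the average of $U_tW_t'$ thus has mean within $C/B$ of $\mu=\Delta\Gamma$, entrywise.

Since $\operatorname{tr}(\mu\Delta')\ge c\|\Delta\|_F^2$, the squares of the entries of $\mu$ on the support of $\Delta$ sum to at least $c\kappa^2$. Order these entries by size and group their ranks dyadically. For some power of two $n\le s$, there are then $n$ entries of size at least $c\kappa/\sqrt{n\Lambda}$. A test with block length $B_n$ raises an alarm whenever it examines one of them on a post-change block.

In test (b) this happens in each block with probability at least $c\min(1,nm/p^2)$. The selections are independent across blocks, so with probability at least $1-\alpha/4$ the delay is at most $C\Lambda^3(s+p^2/m)/\kappa^2$.

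Test (c) is needed only if the third entry of the minimum is smaller than the second. This forces $m\ge s^2/\kappa^4\ge n/\kappa^2$, so the test is run for our $n$. Let $g\le n$ be the largest number of the $n$ entries in one row or column, and let $Z$ count those examined in a block. Rows and columns are selected independently of each other, with inclusion probabilities at least $\pi$. Distinct rows are negatively correlated, as are distinct columns. Hence
$$\frac1{P(Z>0)}\le\frac{EZ^2}{(EZ)^2}\le1+\frac1{n\pi^2}+\frac{2g}{n\pi}.$$
With probability at least $1-\alpha/4$, the delay is therefore at most
$$C\Lambda^3\Big(\frac s{\kappa^2}+\frac{p^2s^2}{m^2\kappa^6}+\frac{gps}{m\kappa^4}\Big).$$
Taking $g\le s$ gives $\Psi$. If $g\le\sqrt s$, the last term is at most the geometric mean of the first two, which gives $\Psi_0$. ∎

**Remark 1.** Suppose that the baseline is estimated from independent training data, with Euclidean error at most $c\kappa/\sqrt{s\Lambda}$ in each row. The concentration bounds for (a)–(c) still hold. The null means, and the post-change means in (b) and (c), move by less than a quarter of the thresholds. In (a), some row still has discrepancy at least $\kappa/(2\sqrt s)$. The guarantees for (a)–(c) are therefore unchanged.

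### Proof of Theorem 2

We first reduce the problem to a paired stream. Take a zero baseline, Gaussian errors and $t^*=0$, and put $d_0=\lfloor p/2\rfloor$. Let $y_t$ consist of the first $d_0$ coordinates of $X_t$, and let $x_t$ consist of the next $d_0$ coordinates of $X_{t-1}$. Change only the block of $A_1$ that maps $x_t$ to $y_t$, with Frobenius norm $\kappa$. Then $(A_1^*)^2=0$ and $\|A_1^*\|\le1$, so Assumption 3 holds.

The pairs $(x_t,y_t)$ are independent and are read in the order $x_1,y_1,x_2,y_2,\dots$. Condition on the monitor's random string and on all coordinates outside these pairs. Its state just after reading $y_t$ is then a stream algorithm. Put $T=D+1$. The event $\mathcal E$ of no alarm by time $D$ is determined by $M_T$. Unconditionally, it has probability at least $3/4$ under the null and at most $1/4$ under every change in the class. It therefore suffices to find a prior on changes whose mixture $\bar P$ satisfies
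$$Q(\mathcal E)-\bar P(\mathcal E)\le C/\Lambda\tag{C.1}$$
for every stream algorithm, since this is a contradiction for large $p$.

Suppose that $T\le\Lambda^{-20}\Psi_0$. Put $s_0=\min(s,\lfloor p/5\rfloor)$ and $\delta=\kappa/\sqrt{s_0}$. Plant $s_0$ edges in succession, each uniform over the unused rows and columns. At each step, condition on the earlier edges and on the data in their rows and columns. The remaining coordinates form a null paired stream of dimension at least $p/5$.

We have $\Psi_0\le2s^2/\kappa^4$, so $T\delta^4\le C\Lambda^{-20}$ and Lemma 3 applies at each step. We also have $\Psi_0\le2p/\kappa^2$. The square-root terms of Lemma 3 thus total at most $C\sqrt{T\kappa^2/p}\le C\Lambda^{-10}$.

If $T>B_0$, then $\Psi_0>2s/\kappa^2$, so $\Psi_0$ is at most twice the minimum in its definition. The other terms then total at most
$$C\Lambda^{19}\,T\Big(\frac{m\kappa^2}{p^2}+\frac{m^2\kappa^6}{p^2s^2}\Big)\le\frac C\Lambda.$$
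This proves (C.1). Hence $D+1>\Lambda^{-20}\Psi_0$. ∎

### Proof of Theorem 3

Put $a=\lceil\min(s,\kappa\sqrt p)/\Lambda^2\rceil\le s$, $n_0=a/\kappa^2$ and $k=m/p$. Then $\Psi_1\le\Lambda^4n_0^2/k$. If $n_0\le\Lambda^7k$, then $\Psi_1\le\Lambda^{11}s/\kappa^2$, and Theorem 2 gives the claim.

Otherwise $a=n_0\kappa^2>\Lambda^7$. Thus $a\le2\min(s,\kappa\sqrt p)/\Lambda^2$, and (B.3) holds. Since $JB\ge\Psi_1/(4\Lambda^{12})$, it suffices to prove (C.1) when $T\le JB$. Freeze the algorithm after time $T$, so that $\mathcal E$ is determined by $\Pi$.

As the prior, choose the column $j$ uniformly and then add $a$ rows, each uniform among the currently open rows. The resulting change lies in one column and has norm $\kappa$. Let $\theta_g$ be the configuration after $g$ steps. Let $\mathbb P_g$ be the joint law of $(\Pi,\theta_g)$ when the data follow $P_{\theta_g}$.

We construct a second joint law $\tilde{\mathbb P}$. Draw $\Pi$ from its *null* law and draw $j$ uniformly and independently. Keeping $\Pi$ fixed, add rows one at a time through the kernel $\mathcal K$ that chooses an open row $i$ with probability proportional to $\tilde\ell_i$.

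Given the group of the new row, its conditional probabilities under $\mathcal K$ are at most $3/r$. Apply Lemma 5 to each block and sum. This shows that $(1+C/a)^{-g}\mathcal L(\Pi,\theta_g)$ is a nonnegative supermartingale in $g$ under $\tilde{\mathbb P}$.

With no edge planted, the columns are independent given $Y_{\rm op}$. For each block and each starting state, the values $\psi(\theta_0)$ therefore sum over $j$ to at most the entropy of the final state, which is at most $m$. Also $\chi(\theta_0)\le m$. Hence the initial load has mean at most $CJk$. The maximal inequality for nonnegative supermartingales gives
$$\tilde{\mathbb P}\big\{(\Pi,\theta_g)\text{ is not light for some }g\le a\big\}\le\frac{CJk\Lambda^3}{n_0}\le\frac C\Lambda.\tag{C.2}$$

Let $\mathbb V_g$ be the $\tilde{\mathbb P}$-law of $(\Pi,\theta_g)$, restricted to the event that all stages before $g$ are light. Then $\mathbb V_0=\mathbb P_0$ and $\mathbb V_{g+1}=(\mathbf 1\{\text{light}\}\mathbb V_g)\mathcal K$. On the other hand, $\mathbb P_{g+1}$ is obtained from $\mathbb P_g$ by adding a uniform open row $i$ and weighting by $\ell_i$.

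Let $\epsilon_g$ be the total mass of the positive part of $\mathbb V_g-\mathbb P_g$. Neither restriction to an event nor a Markov kernel increases the mass of a positive part. Hence, by Lemma 7,
$$\epsilon_{g+1}\le\epsilon_g+E_{\mathbb P_g}\Big[\mathbf 1\{\text{light}\}\operatorname{avg}_i\big(\tilde\ell_i/\bar\ell-\ell_i\big)_+\Big]\le\epsilon_g+\frac C{a\Lambda}.$$
It follows that $\epsilon_a\le C/\Lambda$. Since $\Pi$ has its null law under $\tilde{\mathbb P}$, inequality (C.2) yields
$$Q(\mathcal E)=\tilde{\mathbb P}(\mathcal E)\le\mathbb V_a(\mathcal E)+\frac C\Lambda\le\mathbb P_a(\mathcal E)+\frac {2C}\Lambda.$$
This is (C.1). ∎

### Proof of Corollaries 1 and 2

For the upper bounds, apply Theorem 1 with $m$ replaced by $\lfloor m/(C\Lambda^4)\rfloor\ge p$. This increases $\Psi$ and $\Psi_0$ by a factor of at most $C\Lambda^8$. The lower bounds follow from Theorems 2 and 3 in three cases.

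- If $m\kappa^2\le p$, then $\Psi\le2\Psi_0$.
- If $m\kappa^2\ge p$ and $s\le p^{1/3}$, then $\Psi\le\Psi_0+2\Psi_1$.
- If $s\ge p^{2/3}$, then either $m\le s^2/\kappa^4$ and $\Psi=\Psi_0$, or $m>s^2\ge p^2/s$ and $\Psi\le2s/\kappa^2\le2\Psi_0$.

The changes in Theorem 2 have at most $\sqrt s$ entries per row and column, which proves the last claim of Corollary 1.

For constant $\kappa$ and $s\le p^{1/3}$, the rate $\Psi$ is of order $s+ps^2/m$. For constant $\kappa$ and $m\approx p$, Theorem 2 with sparsity $\min(s,p)$ gives the lower bound $\min(s^2,p)$ up to logarithmic factors. Test (a) and the total energy test attain it. ∎
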